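# Compiling Lifted GFlowNets into Deterministic Flows, with an Exact Accuracy Limit on Random Basins

Claude

*Autonomous unpublished manuscript*

## Abstract

A Boltzmann generator is an invertible map that turns Gaussian noise into samples and reports their exact likelihood. Stochastic GFlowNets, augmented flows and importance resampling appear more powerful, because they use extra random variables. We show that these variables can be removed at polynomial cost.

Let $d\ge2$. Suppose that the energy and the policies are efficiently computable and satisfy Lipschitz and tail bounds. Suppose also that the Rényi divergence $D_2$ between the backward and forward laws is polynomially bounded. We construct in polynomial time a deterministic flow on $\mathbb R^d$, with six ReLU units per layer. Its trajectory-balance loss and KL error equal the path-space errors of the GFlowNet, up to an exponentially small term. With a further $\mathrm{poly}(n)$ overhead, both errors are at most $(e^{D_2}-1)/n$ plus that term. The flow needs polynomially many digits of precision.

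The construction is optimal in the energy-query model on landscapes with $2^d$ basins of independent, bounded masses. For polynomial $q$, the least KL error of a flow that consults $q$ basins per sample is $\mathbb E[\bar W_q\log\bar W_q]$ up to an exponentially small term, where $\bar W_q$ is the mean of $q$ masses. Training $2^{d/20}$ bits of parameters does not improve on this. As a consequence, flows have only polynomial accuracy on some well-conditioned log-concave targets where rejection sampling converges exponentially.

## 1 Introduction

Equilibrium computations in chemistry and physics require samples from the Boltzmann distribution of an energy $E$,

$$\pi(x)=e^{-\beta E(x)}/Z_\beta,\qquad x\in\mathbb R^d. \tag{1}$$

Neural samplers for this task are of two kinds. A *flow* applies an invertible map of $\mathbb R^d$ to Gaussian noise and has an exact likelihood [2]. A *lifted* sampler works on a larger space and has a likelihood only there. Examples are continuous GFlowNets [3, 4], stochastic normalizing flows [5] and augmented flows [6].

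Tian et al. [1] replace the two stochastic policies of a GFlowNet by one deterministic flow. They train it against a reference distribution with the Reference-Weighted Trajectory Balance (RWTB) loss. They prove that zero loss means exact sampling, and that the number of samples needed to estimate the loss is governed by $e^{D_2}$, where $D_2$ is the Rényi divergence of the target from the reference. Their analysis does not say whether a flow of manageable size has small loss. It also leaves open what is lost by giving up randomness, and how high the fidelity can be.

The difficulty is that a flow cannot throw anything away. A lifted sampler discards its noise and its rejected proposals, and its output density is an integral over everything discarded. A flow has no spare coordinates to hold these variables, and it must report its own density exactly.

In this paper, we store the variables of the lifted sampler in the low-order digits of the configuration. At very fine scales the Boltzmann density is flat, so these digits are nearly uniform. They can be borrowed as randomness, provided that nearly uniform digits are returned. The trajectory-balance residual measures exactly the difference between the amounts borrowed and returned.

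Our main contributions are as follows.

1. For $d\ge2$ and a regular, computable target, every efficiently computable GFlowNet with polynomially bounded $D_2$ compiles into a flow on $\mathbb R^d$ with essentially the same loss. Resampling can be compiled with it (Theorem 3.4). For regular references, the condition $D_2=O(\log d)$ of [1] therefore gives an accurate flow in polynomial time.
2. On random basin landscapes, we determine the optimal KL error of a flow with a polynomial budget of energy queries, up to an exponentially small term. The lower bound allows any architecture and any training procedure with at most $2^{d/20}$ bits of parameters (Theorem 3.6).

## 2 Related Work

Universal approximation by flows has been studied with and without padding [6, 7], and for molecular Boltzmann distributions [9]. Lee et al. [8] approximate Gaussian-padded log-concave targets in Wasserstein distance by well-conditioned flows. Bailey and Telgarsky [10] trade noise dimension for network size with space-filling maps, again in Wasserstein distance and without invertibility. The probability flow ODE [11] removes the noise of a diffusion whose exact scores are known. Our result gives polynomial size and log-density accuracy in the original dimension, for policies that need not be balanced or come from a diffusion.

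Borrowing and returning randomness is the idea of bits-back coding [12, 13]. Ruan et al. [14] combine it with the extended-space description of importance resampling [15, 16], which we also use. Ho et al. [17] turn flows into bits-back codes, and we go in the opposite direction. We use Bennett's reversible computation [18] and the stack encodings of Moore [19] and of Siegelmann and Sontag [20]. The new step is to run such a code inside a homeomorphism of $\mathbb R^d$ while controlling its density.

Approximate rejection sampling is well understood when no likelihood is required [21]. Ge, Lee and Lu [22] use independently perturbed cells to bound the cost of estimating $Z_\beta$. Our landscapes are similar, but our sampler may know $Z_\beta$. Our fluctuation argument is related in spirit to lower bounds for extra-head schemes [23]. We handle trained parameters with the multi-instance technique of nonuniform cryptography [24].

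## 3 Methodology

Section 3.1 gives the setting. Section 3.2 states the compilation theorem, Section 3.3 its optimality, and Section 3.4 the construction. Proofs are in Appendix A.

### 3.1 Problem Setting

A flow $G$ pushes $\pi_0=\mathcal N(0,I_d)$ to a density $\pi_1$. Its residual is $r_G=\log(\pi_1/\pi)$. By [1, Theorem A.1], its RWTB loss at the true partition function is

$$\mathcal L(G)=\mathbb E_\pi[r_G^2],\qquad\text{and}\qquad \mathrm{KL}(\pi\|\pi_1)=-\mathbb E_\pi[r_G]. \tag{2}$$

An *elementary layer* is a map $x\mapsto x+f(x_i)e_j$, where $i=j$ is allowed. The function $f$ is continuous and piecewise linear with at most six breakpoints, $|f|\le1$ and $\mathrm{Lip}(f)\le1/2$. An *elementary flow* of depth $N$ is a composition of $N$ such layers.

An elementary flow is a continuous flow. Moving along straight lines during each layer defines an $N$-Lipschitz velocity field on $t\in[0,1]$, and the Euler sampler of [1] with $N$ steps integrates this field exactly.

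A *GFlowNet* is a pair of laws $Q\ll P$ on paths $\omega$, each with an endpoint $x\in\mathbb R^d$. The forward policy generates $P$. The law $Q$ draws $x\sim\pi$ and then follows the backward policy. Define

$$w=\frac{dQ}{dP},\qquad r=-\log w,\qquad D_2=\log\mathbb E_P[w^2]. \tag{3}$$

Then $r$ is the trajectory-balance residual at the true partition function.

One parameter $S\ge d$ bounds all sizes. A function is *computable* if it can be evaluated to $k$ bits, on $k$-bit inputs, in time $\mathrm{poly}(S,k)$. It is *regular* if it is also $(2+R)^S$-Lipschitz on the centered ball of radius $R$, for every $R$.

**Assumption 3.1.** The function $\beta E$ is regular, $|\log Z_\beta|\le S$, and $\mathbb E_\pi e^{|x|/S}\le e^S$.

**Definition 3.2.** A *digital GFlowNet* of size $B$ is defined on bit strings $s$ of length at most $B$. A fixed block $c$ of $s$ labels a cube of volume $v$ in a dyadic grid on $[-R,R]^d$, where $R\le2^B$ is a power of two. Boolean circuits of total size $B$ output the following rational numbers:

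- the conditional probabilities of the bits of $s$ in a fixed order, which define $\hat P(s)$;
- those of the bits outside $c$, given $c$, in another fixed order, which define $\hat P_B(s\mid c)$;
- a number proportional to a probability $\hat\pi(c)$.

Put $\hat Q(s)=\hat\pi(c)\hat P_B(s\mid c)$. To view $\hat P$ and $\hat Q$ as laws on paths, let strings label disjoint cells of path space. Spread the mass of each string over its cell by a fixed law whose endpoint is uniform on the cube $c$.

A GFlowNet has *complexity $S$* if, for each $\delta$, one can construct in time $\mathrm{poly}(S,\log(1/\delta))$ a digital GFlowNet with $\|P-\hat P\|_1\le\delta$ and $\|Q-\hat Q\|_1\le\delta$. One may first attach extra variables to $P$ and $Q$ through a common Markov kernel, which leaves $w$ unchanged.

**Proposition 3.3.** *Under Assumption 3.1, the following GFlowNets have complexity $\mathrm{poly}(S)$.*

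*(i) Gaussian and categorical policies. The path consists of at most $S$ variables, one of which is $x$. Each is a vector of dimension at most $S$ or a label with at most $S$ values. Each policy draws its variables in a fixed order, from categorical laws or from Gaussians $\mathcal N(m,CC^\top)$. The categorical probabilities, $m$ and $C$ are regular functions of the earlier vectors $u$, for each value of the earlier labels. Also $|m|\le2^S(1+|u|)$ and $\|C\|,\|C^{-1}\|\le2^S$.*

*(ii) Lifted flows. Here $P=H_\#\mathcal N(0,I_{d'})$ and $Q=\pi\otimes\mathcal N(0,I_{d'-d})$, with $d\le d'\le S$. The map $H$ is a $C^2$ diffeomorphism, and $H$, $H^{-1}$ and $\nabla H$ are computable. The quantities $|H(0)|$, $\|\nabla H\|$, $\|\nabla H^{-1}\|$ and $\|\nabla^2H\|$ are at most $2^S$.*

A Gaussian mixture reference within these bounds is a case of (i), with the posterior of the component as its backward policy. A smooth reference map within these bounds is case (ii) with $d'=d$.

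### 3.2 Compiling a GFlowNet into a Flow

**Theorem 3.4.** *Let $d\ge2$, let $\pi$ satisfy Assumption 3.1, and let $(P,Q)$ have complexity $S$ and $D_2\le S$. Let $\bar W_n$ be the mean of $n$ independent copies of $w$ under $P$. For every $n\ge1$ and $\epsilon\in(0,1)$, one can compute an elementary flow $G$ on $\mathbb R^d$ such that*

$$\big|\mathrm{KL}(\pi\|\pi_1)-\mathbb E[\bar W_n\log\bar W_n]\big|\le\epsilon,\qquad\big|\mathcal L(G)-\mathbb E[\bar W_n\log^2\bar W_n]\big|\le\epsilon. \tag{4}$$

*The running time and the depth are $\mathrm{poly}(S,n,\log(1/\epsilon))$. In particular,*

$$\max\{\mathrm{KL}(\pi\|\pi_1),\ \mathcal L(G)\}\le\frac{e^{D_2}-1}{n}+\epsilon. \tag{5}$$

The algorithm uses neither $Z_\beta$ nor samples from $\pi$. The hypothesis $D_2\le S$ allows the weights to have exponentially large variance.

### 3.3 Optimality Analysis

We next ask whether another architecture, or more training, can beat (4). Fix an integer $A\ge2$ and a law $\mu$ on $[1/A,A]$ with mean one. Call the $2^d$ orthants *basins*, and let $c(x)$ be the basin of $x$. Draw independent masses $m_c\sim\mu$ and set

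$$e^{-\beta E(x)}=\pi_0(x)W(x),\qquad W(x)=1+(m_{c(x)}-1)\psi(x). \tag{6}$$

Here $\psi(x)\propto\prod_ih(4Ad|x_i|)$ is normalized by $\int\psi\,d\pi_0=1$. The fixed ramp $h$ is $C^2$, monotone and piecewise polynomial, and it equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$.

The unnormalized product has Gaussian mean at least $1-1/(5A)$. Hence $\psi\le1+1/A$ and $A^{-2}\le W\le2A$. Basin $c$ contributes $2^{-d}m_c$ to $Z_\beta$. Evaluating $E$ or its derivatives at a point reveals at most one mass, so we let a query return a chosen $m_c$. Put $\Lambda=2^{d/20}$.

**Definition 3.5.** A *black-box GFlowNet* consists of a forward sampler, a backward sampler, and a deterministic evaluator of $r(\omega)-\log Z_\beta$. They may use queries and unlimited computation, and they must define a GFlowNet for every value of the masses.

Let $J(\omega)$ be the set of basins that the evaluator queries. We require that $|J(\omega)|\le\Lambda$, that $J(\omega)$ contains the basin of the endpoint, and that a sampler which outputs $\omega$ has queried only basins in $J(\omega)$. The GFlowNet has *budget $q$* if, for all masses, the event $|J(\omega)|>q$ has probability at most $\Lambda^{-4}$ under both $P$ and $Q$.

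For a flow, $\omega=x$, $P=\pi_1$ and $Q=\pi$. Its evaluator computes $E(x)$, $\pi_1(x)$, $z=G^{-1}(x)$ and $G(z)$. If each of the last three computations makes at most $k$ queries, the budget is at most $3k+1$.

**Theorem 3.6.** *Let $d$ be large, let $A,q\le\Lambda$, and let $\bar W_q$ be the mean of $q$ independent draws from $\mu$.*

*(a) Fix a family of at most $2^\Lambda$ black-box GFlowNets of budget $q$. With probability $1-O(1/\Lambda)$ over the masses, every member satisfies*

$$\mathrm{KL}(Q\|P)\ge\mathbb E[\bar W_q\log\bar W_q]-O(1/\Lambda),\qquad\mathbb E_Q[r^2]\ge\mathbb E[\bar W_q(\log\bar W_q)_+^2]-O(1/\Lambda). \tag{7}$$

*(b) Suppose $q\le\mathrm{poly}(d)$ and the masses are rationals with $\mathrm{poly}(d)$ bits. There is a single black-box flow on $\mathbb R^d$, of budget $q$ and depth $\mathrm{poly}(d)$, that satisfies with probability $1-O(1/\Lambda)$*

$$\mathrm{KL}(\pi\|\pi_1)\le\mathbb E[\bar W_q\log\bar W_q]+O(1/\Lambda). \tag{8}$$

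In (a), the family may consist of all settings of $\Lambda$ bits of network parameters. The member may then be chosen with full knowledge of the landscape. For fixed $\mu$ of positive variance, the common leading term of (7) and (8) is asymptotic to $\mathrm{Var}(\mu)/(2q)$ as $q\to\infty$.

### 3.4 Construction of the Flow

We describe $G^{-1}$ for a digital GFlowNet. To *decode* a bit with probabilities $p_0,p_1$ from $y\in[0,1]$, split the interval into parts of about these lengths. Record which part contains $y$, and stretch that part onto $[0,1]$. To *encode* the bit, apply the inverse operation, which erases it.

**Algorithm 1** (the map $x\mapsto z=G^{-1}(x)$)

1. Write $x$ as a cube label $c$ and a position $y\in[0,1]^d$ within the cube.
2. Decode the rest of a path $s$ from $y_1$, using the backward policy.
3. Decode from $y_1$ the label $g$ of a small cube, using a discretized Gaussian law $\Gamma$.
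4. Encode all of $s$ into $y_1$, using the forward policy in reverse order.
5. Return the point $z$ at position $y$ in the cube $g$.

Step 2 stretches volume by about $1/\hat P_B(s\mid c)$, and step 4 shrinks it by about $\hat P(s)$. Steps 3 and 5 cancel against $\pi_0(z)$. Thus $\pi_1(x)\approx\hat P(s)/(v\hat P_B(s\mid c))$. The residual of the flow at $x$ is the residual of the one path spelled by the digits of $x$, so no integral over paths is needed.

## 4 Applications

We answer three questions. **(Q1)** Does a good reference yield a good flow efficiently? **(Q2)** Do stochastic policies or extra dimensions allow a smaller loss at polynomial size? **(Q3)** Can flows reach the high accuracy of rejection sampling?

**Corollary 4.1 (Q1).** *Let $d\ge2$, and let the target and the reference satisfy Assumption 3.1 and Proposition 3.3 with $S=\mathrm{poly}(d)$. If $D_2=O(\log d)$, a flow with RWTB loss and KL error at most $\epsilon$ can be computed in time $\mathrm{poly}(d,1/\epsilon)$.*

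This follows from (5) with $n\ge2e^{D_2}/\epsilon$.

**Corollary 4.2 (Q2).** *Under the hypotheses of Theorem 3.4, some elementary flow on $\mathbb R^d$ of depth $\mathrm{poly}(S,\log(1/\epsilon))$ has $\mathcal L(G)\le\mathbb E_Q[r^2]+\epsilon$ and $\mathrm{KL}(\pi\|\pi_1)\le\mathrm{KL}(Q\|P)+\epsilon$.*

This is the case $n=1$ of (4).

**Corollary 4.3 (Q3).** *There are a constant $c_1>0$ and random energies with $\frac12I\preceq\nabla^2(\beta E)\preceq\frac32I$ such that the following holds. For any family of flows as in Theorem 3.6(a), with probability $1-O(1/\Lambda)$ every member has*

$$\mathrm{KL}(\pi\|\pi_1)\ge\frac{c_1}{d^6q}-O(2^{-d/20}).$$

*On the same targets, rejection sampling with $q$ queries has KL error at most $2^{1-q}$.*

## 5 Limitations and Future Work

The compiled flow uses polynomially many digits per coordinate, and its Lipschitz constant may be exponential in its depth. It is not a practical architecture, and we do not claim that gradient descent finds it. It matches the path-space error of a GFlowNet, which can exceed the error of that GFlowNet's endpoint law. Assumption 3.1 requires singular repulsive cores to be smoothed.

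The lower bounds concern black-box access to landscapes with exponentially many independent parameters. The lower bound on the loss is for the true partition function. Explicit force fields may allow faster convergence, and deciding this is open.

## 6 Conclusion

Under computability and regularity conditions, a deterministic flow in dimension at least two can absorb the auxiliary variables of a GFlowNet at polynomial cost. It can absorb importance resampling in the same way. On random basin landscapes, the resulting flow has the optimal KL error for its query budget, up to an exponentially small term.

## A Theoretical Details and Proofs

### A.1 A Register Machine Inside a Flow

**Lemma A.1.** *Let $M\ge2$.*

*(i) Let $\varphi$ be an increasing piecewise linear bijection of $\mathbb R$ with at most six breakpoints, slopes in $[1/M,M]$, and $|\varphi(u)-u|\le D$. Applying $\varphi$ or $\varphi^{-1}$ to one coordinate is an elementary flow of depth $O(D+\log M)$.*

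*(ii) Let $\gamma$ be piecewise linear with at most six breakpoints, $|\gamma|\le2$ and $\mathrm{Lip}(\gamma)\le M$. For $i\ne j$, an elementary flow of depth $O(\log M)$ performs $x_j\leftarrow x_j+\gamma(x_i)$ whenever $|x_j|\le3$. Its inverse is also an elementary flow of depth $O(\log M)$.*

*Proof.* (i) Put $\varphi_t=(1-t)\mathrm{id}+t\varphi$. On a piece where $\varphi$ has slope $\kappa$,

$$\Big|\frac d{dt}\log(1-t+t\kappa)\Big|\le\min(M,1/t)+\min(M,1/(1-t))=:k(t).$$

The integral of $D+k$ over $[0,1]$ is $O(D+\log M)$. Cut $[0,1]$ at rational times into that many intervals $[t,t']$, each with integral at most $1/3$. The map $\varphi_{t'}\circ\varphi_t^{-1}$ moves points by at most $1$ and has slopes in $[e^{-1/3},e^{1/3}]$, so it is an elementary layer. The map $\varphi^{-1}$ satisfies the same hypotheses.

(ii) Apply to $x_j$ the map equal to $u/(2M)$ on $[-5,5]$ and of slope one outside. Add $\gamma(x_i)/(2M)$, and undo the first map. ∎

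A *machine state* is a bit string, called the register, together with a point $y\in[0,1]^d$. The instructions are:

- **(a)** Apply a fixed permutation to the register.
- **(b)** Append a Boolean function of at most two given bits.
- **(c)** Append $\mathbf 1\{y_i>1/2\}$. This is valid if $|y_i-1/2|\ge1/M$.
- **(d)** If a given bit is $1$, apply to $y_i$ a fixed affine map $\varphi$ of slope in $[1/M,M]$. This is valid if $y_i$ stays in $[0,1]$.

The inverse of an instruction is also allowed. It is valid on the outputs of valid executions of that instruction.

**Lemma A.2.** *Let $d\ge2$. Consider a fixed sequence of $L$ instructions that starts and ends with an empty register. There is a map $F$ that sends $y$ to the output of the sequence whenever every step is valid. Both $F$ and $F^{-1}$ are elementary flows of depth $\mathrm{poly}(L,\log M)$.*

*Proof.* Split the register between two stacks, kept in coordinates 1 and 2. If stack $i$ holds $a_1,\dots,a_k$, with $a_1$ on top, let

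$$x_i=\sum_{l\le k}2a_l3^{-l}+3^{-k}y_i.$$

Let $x_i=y_i$ for $i>2$. Different values of the top $k$ bits put $x_i$ in closed intervals at distance at least $3^{-k}$. A Boolean function of the top two bits is therefore $\gamma(x_i)$ for a $9$-Lipschitz $\gamma$ with at most six breakpoints. The operations

$$x_j\leftarrow x_j/3,\qquad x_j\leftarrow x_j+\tfrac23\gamma(x_i) \tag{9}$$

put its value on top of the other stack $j$. Their inverse erases that value. Lemma A.1 implements both in constant depth.

To move a top bit to the other stack, copy it there and erase the original as a function of the copy. To exchange adjacent bits, suppose stack 1 has $b$ on top of $a$. Copy $a$ to stack 2, move $b$ to stack 2, and erase the original $a$ as a function of the second bit of stack 2. Moving both bits back leaves $a$ on top of $b$. This gives (a), and (9) then gives (b).

For (c) and (d), move the whole register to a stack $j\ne i$, so that $x_i=y_i$. For (c), use (9) with a ramp $\gamma$ that rises from $0$ to $1$ on $[1/2-1/M,\,1/2+1/M]$.

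For (d), put the control bit $a$ on top and add $2a$ to $x_i$. Let $I=[0,1]\cap\varphi^{-1}([0,1])$, which is nonempty in all our uses. Apply to $x_i$ the increasing map that is the identity on $(-\infty,1]$, equals $2+\varphi(u-2)$ on $2+I$, is linear in between, and has slope one afterwards. Then subtract $2a$. Lemma A.1 covers each of these steps and its inverse. ∎

Instruction (b) evaluates any circuit gate by gate. After the outputs have been used, the gates can be erased in reverse order [18].

**Oracle gates.** An oracle gate with $k$ input bits is implemented by (9) with the $3^k$-Lipschitz interpolant $\gamma$ of its values. In Lemma A.1(ii), one shear layer then has more than six breakpoints. Evaluating it takes at most two oracle calls. On a valid state it takes only the call specified by the register.

**Lemma A.3 (Decoding).** *Let a circuit of size $B$ compute rational probabilities $p_0,p_1$ from the register, and let $\eta\le1/4$ be a power of two. There are lengths $\ell_a\in[p_a/(1+2\eta),\,p_a/(1+\eta)]$ and a program with the following behavior. Put $I_0=[0,\ell_0]$ and $I_1=[1-\ell_1,1]$, with $I_a$ empty if $p_a=0$. If $y_1\in I_a$, the program is valid, appends $a$, and maps $I_a$ affinely onto $[0,1]$. It has $\mathrm{poly}(B,\log(1/\eta))$ instructions with $M=16/\eta$.*

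*Proof.* If $p_a>0$, then $p_a\ge2^{-B}$. Divide $(1+2\eta)/p_a$ by $2$ until it lies in $[1,2)$. For $j=1,\dots,\log_2(2/\eta)$, divide it by $1+2^{-j}$ if the quotient remains at least one. Since $1+2^{1-j}\le(1+2^{-j})^2$, the remainder after step $j$ is below $1+2^{-j}$. Let $1/\ell_a$ be the product of the factors used. It lies in the required range.

The two intervals leave a gap of length at least $\eta/2$. Compute a dyadic number $\theta$, with $O(\log(1/\eta))$ bits, in the middle half of the gap. Replace $y_1$ by $(y_1+1-\theta)/2$, using one halving and one controlled translation per bit of $1-\theta$. Apply (c), and undo the replacement. This appends $a$.

Now dilate $y_1$ about the point $a\in\{0,1\}$ by each factor of $1/\ell_a$. These are instructions (d) from a fixed list, with control bits computed from the register. Every factor exceeds one and the final value lies in $[0,1]$, so all intermediate values do too. Finally, erase the scratch bits. ∎

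The inverse program encodes $a$. It is valid for every $y_1\in[0,1]$, provided that $p_a>0$.

### A.2 Proof of Theorem 3.4

The *histogram* of a digital GFlowNet is the density equal to $\hat\pi(c)/v$ on the cube $c$.

**Lemma A.4 (Compilation).** *Let $d\ge2$, let $\pi$ satisfy Assumption 3.1, and let $\eta\le1/4$ be a power of two. Let a digital GFlowNet of size $B$ have its histogram within $\eta^2$ of $\pi$ in $L^1$. One can compute an elementary flow $G$ in time $N=\mathrm{poly}(B,S,\log(1/\eta))$, and couple $x\sim\pi$ with $s\sim\hat Q$, so that*

$$\big|r_G(x)-\log(\hat P(s)/\hat Q(s))\big|\le N\eta$$

*outside an event of probability $N\eta+\hat Q(\hat P=0)$. Outside that event, all instructions in $G^{-1}$ are valid.*

*Proof.* We implement Algorithm 1.

*Step 1.* Let $R_0=\min\{R,\lceil S(S+\log(1/\eta))\rceil\}$. The $\pi$-mass outside $[-R_0,R_0]^d$ is at most $\eta$. Apply to each coordinate the map equal to $(u+R)/(2R)$ on $[-R_0,R_0]$ and of slope one outside. Lemma A.1(i) does this in polynomial depth.

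Next read the $b$ grid digits of each coordinate. One digit is read by appending $a=\mathbf 1\{y_i>1/2\}$ and replacing $y_i$ by $2y_i-a$. With $M\ge2^b/\eta$, all these steps are valid if the final $y$ lies in $[\eta,1-\eta]^d$.

*Steps 2 to 4.* Use Lemma A.3 and its inverse, one bit at a time. For $\Gamma$, take a dyadic box of radius $R'=O(\sqrt{\log(d/\eta)})$ with Gaussian mass at least $1-\eta$. Divide it into cubes of side at most $\eta/(dR')$ and volume $v'$. The conditional probabilities of the bits of $g$ are ratios of one-dimensional Gaussian integrals. Compute them to polynomially many bits. Then

$$\pi_0(z)=e^{O(\eta)}\,\Gamma(g)/v'\qquad\text{for all }z\text{ in the cube }g. \tag{10}$$

*Step 5.* Replace each $y_i$ by $\eta+(1-2\eta)y_i$. Then apply the inverse of step 1 for the Gaussian grid, with $R_0=R=R'$. This is always valid.

By Lemmas A.1 and A.2, the whole map is the inverse of an elementary flow $G$. Its parameters are rational and are computed in polynomial time.

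*Coupling.* Draw $x$ from the histogram, which changes probabilities by at most $\eta^2$. Then $c\sim\hat\pi$, and $y$ is uniform and independent of $c$. Each decoding returns $a$ with probability $\ell_a\le p_a$ and leaves $y_1$ uniform. It fails with probability at most $2\eta$. Hence the decoded $s$ can be coupled with a draw from $\hat Q$, with error at most $2\eta$ per bit. Step 4 is valid if $\hat P(s)>0$, and step 1 fails with probability $O(d\eta)$. A union bound gives the stated failure probability.

*Density.* Up to a null set, the valid inputs form finitely many boxes, and $G^{-1}$ is affine on each. Multiplying the factors of the five steps gives

$$|\det\nabla G^{-1}(x)|=e^{O(L\eta)}\cdot\frac1v\cdot\frac1{\hat P_B(s\mid c)}\cdot\frac1{\Gamma(g)}\cdot\hat P(s)\cdot v',$$

where $L$ is the number of instructions. By (10), $\pi_1(x)=e^{O(L\eta)}\hat P(s)/(v\hat P_B(s\mid c))$. By Markov's inequality, $\hat\pi(c)/(v\pi(x))$ lies in $[1-\eta,1+\eta]$ outside a set of $\pi$-probability $\eta$. This proves the claim. ∎

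Let $\bar W_n^*$ be the mean weight of $n$ independent paths, the first drawn from $Q$ and the others from $P$. By symmetry, every nonnegative $h$ satisfies

$$\mathbb E\,h(\bar W_n^*)=\mathbb E[\bar W_n\,h(\bar W_n)]. \tag{11}$$

Put $r_n=-\log\bar W_n^*$.

**Lemma A.5 (Resampling).** *Under the hypotheses of Theorem 3.4, one can construct in time $\mathrm{poly}(S,n,\log(1/\delta))$ a digital GFlowNet $(\hat P_n,\hat Q_n)$ whose histogram is within $\delta$ of $\pi$. Under $\hat Q_n$, its residual $\log(\hat P_n/\hat Q_n)$ can be coupled to lie within $\delta$ of $r_n$ with probability at least $1-\delta$.*

*Proof.* Take a digital approximation $(\hat P,\hat Q)$ of accuracy $\zeta^3$, where $\zeta$ is small. Put $\hat w=\hat Q/\hat P$, with $\hat w=0$ where $\hat P=0$. The new strings are $(s^1,\dots,s^n,i,t^1,\dots,t^n)$, where the list $t$ is the list $s$ with entries $1$ and $i$ exchanged. The terminal cube is that of $t^1$.

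The forward policy draws each $s^j$ from $\hat P$, draws $i$ with probability proportional to $\hat w(s^i)$, and copies $t$. If all weights vanish, it draws $i$ uniformly. The backward policy completes $t^1$ with $\hat P_B$, draws $t^2,\dots,t^n$ from $\hat P$, draws $i$ uniformly, and copies $s$. All bit probabilities are rational, and none involves the normalizer of $\hat\pi$. On the support of $\hat Q_n$, whenever $\hat P(t^1)>0$,

$$\frac{\hat Q_n}{\hat P_n}=\frac1n\sum_j\hat w(t^j).$$

By Markov's inequality, the densities satisfy $|\hat P/P-1|\le\zeta$ and $|\hat Q-Q|/P\le\zeta$ outside a set of $P$-probability $2\zeta^2$. Outside that set, $\hat P>0$ and $|\hat w-w|\le2\zeta(1+w)$. By Cauchy–Schwarz, the set has $Q$-probability at most $2\zeta e^{S/2}$.

Couple $\hat Q\otimes\hat P^{n-1}$ with $Q\otimes P^{n-1}$, with error at most $n\zeta^3$. By (11), $\Pr(\bar W_n^*<\sqrt\zeta)\le\sqrt\zeta$. The two residuals therefore differ by $O(\sqrt\zeta)$, except with probability $O(\sqrt\zeta+n\zeta e^S)$. Take $\zeta$ to be a small multiple of $\delta^2e^{-S}/n$. ∎

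*Proof of Theorem 3.4.* Given $\delta<1/2$, apply Lemma A.5 with accuracy $\eta^2$ and then Lemma A.4. Here $\eta$ is a power of two close to $(\delta/(Sn))^C$, for a large constant $C$. We obtain a flow of depth $N=\mathrm{poly}(S,n,\log(1/\delta))$ and a coupling with $x\sim\pi$ such that

$$\Pr\big(x\text{ is valid and }|r_G(x)-r_n|\le\delta\big)\ge1-\delta. \tag{12}$$

It remains to control the exceptional event. Each layer moves points by at most one and has Jacobian determinant in $[1/2,3/2]$. Thus, almost everywhere,

$$|\log\pi_1(x)|\le\tfrac12(|x|+N)^2+d+N.$$

The ball of radius $S(S+1)$ has $\pi$-mass between $1/2$ and $1$, so it contains a point where $|\log\pi|\le\mathrm{poly}(S)$. Regularity then gives $|\log\pi(x)|\le e^{\mathrm{poly}(S)}+(2+|x|)^{S+1}$. With the exponential moment of $\pi$, we get $\mathbb E_\pi r_G^4\le N^8e^{\mathrm{poly}(S)}$.

By (11), $\Pr(r_n>t)\le e^{-t}$ and $\Pr(r_n<-t)\le e^{S-t}$. Hence $\mathbb E\,r_n^4=O(S^4)$. Applying Cauchy–Schwarz on the exceptional event of (12) gives

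$$|\mathbb E_\pi r_G^k-\mathbb E\,r_n^k|\le\sqrt\delta\,N^4e^{\mathrm{poly}(S)},\qquad k=1,2.$$

Since $N$ is polynomial in $\log(1/\delta)$, this is at most $\epsilon$ for some $\log(1/\delta)=\mathrm{poly}(S)+O(\log(n/\epsilon))$. Equations (2) and (11) now give (4).

Finally, $t\log t\le t(t-1)$ and $t\log^2t\le(t-1)^2$ for $t\ge0$. Both expectations in (4) are therefore at most $\mathrm{Var}(\bar W_n)=(e^{D_2}-1)/n$, which gives (5). ∎

### A.3 Proof of Proposition 3.3

Here "poly" means polynomial in $S$ and $\log(1/\delta)$. It suffices to reach accuracy $\delta\cdot\mathrm{poly}(S)$.

**The target.** Use a dyadic grid of mesh $h=2^{-\mathrm{poly}}$. Give each cube meeting the ball of radius $S(S+\log(1/\delta))$ the value of $e^{-\beta E}$ at its center, and give the other cubes zero. On these cubes, $\beta E$ varies by at most $\delta$. Since $|\log Z_\beta|\le S$, the values are at most $2^{\mathrm{poly}}$, and it suffices to compute them to absolute error $2^{-\mathrm{poly}}$. The resulting histogram is within $O(\delta)$ of $\pi$.

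**Case (i).** By the growth and tail bounds, under either law all variables lie in a box of radius $2^{\mathrm{poly}}$, except with probability $\delta$. Draw each Gaussian vector one coordinate at a time. Each conditional is a scalar Gaussian with standard deviation in $[2^{-S},2^S]$. Its mean and standard deviation are $2^{\mathrm{poly}}$-Lipschitz on the box, and so are the categorical probabilities.

In each conditional, round the conditioning variables to cell centers, average the density over cells, and move the mass outside the box to a boundary cell. This changes the conditional in $L^1$ by at most $h2^{\mathrm{poly}}$ plus twice the moved mass. The distance between two sequentially generated laws is at most the sum of the expected distances between their conditionals. A sufficiently small $h=2^{-\mathrm{poly}}$ therefore gives the required accuracy.

The bit probabilities are ratios of Gaussian interval masses or of sums of categorical probabilities. There are $2^{\mathrm{poly}}$ prefixes, so those of sufficiently small mass $2^{-\mathrm{poly}}$ are negligible together. For the others, the ratios can be computed to error $2^{-\mathrm{poly}}$ in polynomial time.

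**Case (ii).** Attach to $\omega$ the variable $y=y_0+\sigma\nabla H^{-1}(\omega)\xi$, where $y_0=H^{-1}(\omega)$ and $\xi$ is standard Gaussian. Let $\phi$ be the standard Gaussian density on $\mathbb R^{d'}$. The two Jacobians cancel, so the extended forward law has density $\sigma^{-d'}\phi(y_0)\phi(\xi)$.

Let $P'$ draw $y\sim\phi$ and then $\omega=H(y)+\sigma\xi'$, with $\xi'\sim\phi$. Its density is $\sigma^{-d'}\phi(y)\phi(\xi')$. At the same point $(\omega,y)$, Taylor's theorem gives

$$|y-y_0|\le\sigma2^S|\xi|,\qquad|\xi'+\xi|\le\sigma2^{3S}|\xi|^2.$$

The KL divergence of the extended forward law from $P'$ is therefore at most $\sigma2^{O(S)}$. Take $\sigma=\delta^22^{-O(S)}$ and apply Pinsker's inequality. The law $P'$ and the extended backward law satisfy (i) with parameter $O(S+\log(1/\delta))$. ∎

### A.4 Proof of Theorem 3.6

**Part (a).** The idea is to read the set $J(\omega)$ in both directions. The forward process sees independent masses. The backward process sees the same set with one size-biased mass in it.

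Write $Z=Z_\beta$. Let $\lambda$ be the path law that draws $x\sim\pi_0$ and runs the backward sampler, so that $dQ=W\,d\lambda/Z$. Put $g=We^r/Z$. The evaluator's queries determine both $W$ and $g$, and

$$\int hg\,d\lambda\le\int h\,dP\qquad\text{for all }h\ge0. \tag{13}$$

Let $f(u)$ be either $-\log u$ or $(\log(1/u))_+^2$. Both are convex, nonincreasing and $C^1$. The two expectations in (7) are the corresponding values of $I_f=\mathbb E[\bar W_qf(1/\bar W_q)]$.

For $t\in[1/A,A]$, put $b(t)=-f'(1/t)\ge0$ and $a(t)=f(1/t)+b(t)/t$. Then $|a|=O(\log^2\Lambda)$ and $b=O(\Lambda\log\Lambda)$. Define

$$\sigma(\omega)=\max\Big\{\max_{t\in[1/A,A]}\big(a(t)W-b(t)g\big),\ -W\log\Lambda\Big\}.$$

For large $d$, $|\sigma|\le\Lambda^2$. The tangent inequality for $f$, together with $\log u\le\log\Lambda+u/\Lambda$, gives

$$\sigma\le Wf(g/W)+g/\Lambda. \tag{14}$$

*Step 1: a conditional bound.* Fix a set $\mathcal R$ of at most $\Lambda^9$ basins and condition on their masses. We claim that

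$$\mathbb E\int\sigma\,d\lambda\ge I_f-O(1/\Lambda). \tag{15}$$

Call the basins outside $\mathcal R$ *fresh*. If $|J(\omega)|\le q$, complete $J(\omega)\setminus\mathcal R$ to a set of $q$ basins by adding the lexicographically first other fresh basins. Let $T(\omega)$ be the mean mass of this set. If $|J(\omega)|>q$, put $T=1$.

Run the forward sampler and then the evaluator, and afterwards inspect the remaining fresh basins in lexicographic order. The first $q$ fresh masses revealed are independent with law $\mu$. Their mean equals $T$ whenever $|J|\le q$. Therefore

$$\mathbb E\int b(T)\,dP=\mathbb E\,b(\bar W_q)+O(1/\Lambda). \tag{16}$$

Next draw $x\sim\pi_0$ and inspect its basin. Run the backward sampler and the evaluator, and continue in lexicographic order. Given $x$, the first $q$ fresh masses $M_1,\dots,M_q$ are again independent with law $\mu$, and their mean equals $T$ whenever $|J|\le q$.

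If $c(x)$ is fresh, then $W=1+(M_1-1)\psi(x)$. The function $\psi$ has Gaussian average one on each basin, so integrating over $x$ replaces this factor by $M_1$. The event $c(x)\in\mathcal R$ has probability at most $\Lambda^{-11}$. The event $|J|>q$ has $W\,d\lambda$-mass at most $A\Lambda^{-4}$. By symmetry of the $M_j$,

$$\mathbb E\int a(T)\,W\,d\lambda=\mathbb E[\bar W_q\,a(\bar W_q)]+O(1/\Lambda). \tag{17}$$

We have $\sigma\ge a(T)W-b(T)g$ and $ta(t)-b(t)=tf(1/t)$. Hence (13), (16) and (17) prove (15).

*Step 2: all members of the family.* Fix one member. Let $I'$ be the right side of (15), and let $\bar\sigma=\int\sigma\,d\lambda$, a function of the masses. Given the masses, draw $k=\lfloor\Lambda^8\rfloor$ independent paths from $\lambda$ and compute their scores $\sigma_1,\dots,\sigma_k$.

Each path reveals at most $\Lambda$ masses. Given everything revealed so far, the other masses remain independent with law $\mu$. By (15), each score has conditional mean at least $I'$. For $\theta>0$, Jensen's inequality given the masses, followed by Hoeffding's lemma, yields

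$$\mathbb E\,e^{-\theta k(\bar\sigma-I')}\le\mathbb E\,e^{-\theta\sum_j(\sigma_j-I')}\le e^{k\theta^2\Lambda^4/2}.$$

With $\theta=\Lambda^{-5}$, Markov's inequality gives

$$\Pr(\bar\sigma\le I'-1/\Lambda)\le e^{-k/(2\Lambda^6)}\le e^{-\Lambda^2/3}.$$

Take a union bound over the $2^\Lambda$ members and the two functions $f$.

*Step 3: normalization.* By (13) and (14), with probability $1-O(1/\Lambda)$ every member satisfies

$$Z\,\mathbb E_Qf(e^r/Z)\ge I_f-O(1/\Lambda).$$

The variable $Z=2^{-d}\sum_cm_c$ has mean one and variance at most $A2^{-d}$. Thus $|Z-1|\le\Lambda^{-2}$ with probability $1-O(1/\Lambda)$.

For the first $f$, $\mathbb E_Qf(e^r/Z)=\mathrm{KL}(Q\|P)+\log Z$. For the second, its square root is at most $(\mathbb E_Qr^2)^{1/2}+|\log Z|$. Since $I_f\le\log^2\Lambda$, both bounds in (7) follow.

**Part (b).** Let $P$ choose a basin uniformly and then draw from $\pi$ conditioned on that basin. Its weight is $w=m_c/Z\in[A^{-2},A^2]$. A box $K$ inside basin $c$ has probability

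$$P(K)=\frac1{m_c}\Big(\pi_0(K)+(m_c-1)\int_K\psi\,d\pi_0\Big).$$

Both terms are products of computable one-dimensional integrals. Drawing the sign bits first gives digital approximations of complexity $\mathrm{poly}(d)$, in which each cube has reward $m_c$ times its forward probability. Their oracle gates consult only the basin of the sample. Assumption 3.1 holds relative to the oracle, with $S=\mathrm{poly}(d)$.

Apply the proof of Theorem 3.4 with oracle gates, $n=q$, $\epsilon=1/\Lambda$ and $\delta\le\Lambda^{-7}$. The resulting program does not depend on the masses. It defines a flow for every value of them, and it always makes at most $\mathrm{poly}(d)\le\Lambda$ queries. On a valid $x$, its evaluator consults only the basins of the $q$ decoded particles, and one of these is $c(x)$.

By (12), the valid set has $\pi$-mass at least $1-\delta$. Since $\mathbb E\,e^{r_q}=1$ and $e^{r_q}\le A^2$, its $\pi_1$-mass is

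$$\mathbb E_\pi[e^{r_G}\mathbf 1_{\rm valid}]\ge e^{-\delta}(1-A^2\delta)\ge1-\Lambda^{-4}.$$

The flow therefore has budget $q$.

For a $q$-tuple of basins, let $\bar m$ be its mean mass. Let $\Phi$ be the average of $\bar m\log\bar m$ over all $q$-tuples. By (4),

$$\mathrm{KL}(\pi\|\pi_1)\le\Phi/Z-\log Z+1/\Lambda.$$

A random tuple has a repeated basin with probability at most $q^22^{-d}$. Two independent tuples intersect with probability at most $q^22^{-d}$. Since $|\bar m\log\bar m|\le\Lambda^2$, the mean of $\Phi$ is within $O(\Lambda^{-16})$ of $\mathbb E[\bar W_q\log\bar W_q]$, and its variance is $O(\Lambda^{-14})$. Chebyshev's inequality for $\Phi$ and $Z$ gives (8). ∎

### A.5 Proof of Corollary 4.3

Take $A=2$, and let $\mu$ be uniform on $\{1-\alpha,1+\alpha\}$ with $\alpha=c_0d^{-3}$. The first and second partial derivatives of $\psi$ are $O(d)$ and $O(d^2)$. Hence $|\nabla\psi|^2$ and $\|\nabla^2\psi\|$ are $O(d^3)$. The function $\psi$ vanishes near the coordinate hyperplanes, so $W$ is $C^2$. For a small constant $c_0$, we have $\|\nabla^2\log W\|\le1/2$ and $3/4\le W\le5/4$. This gives the Hessian bounds.

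For $0<t\le3/2$, we have $t\log t-(t-1)\ge(t-1)^2/3$. Thus $\mathbb E[\bar W_q\log\bar W_q]\ge\alpha^2/(3q)$, and Theorem 3.6(a) gives the lower bound.

For rejection sampling, accept a Gaussian proposal $x$ with probability $4W(x)/5\ge1/2$. After $q$ rejections, output a new Gaussian sample. The output law is at least $(1-2^{-q})\pi$, so its KL error is at most $-\log(1-2^{-q})\le2^{1-q}$. ∎
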